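\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\xh}{\widehat\xi}
\newcommand{\se}{\sigma_{\rm eff}}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}

\title{Deletion and Stopping Sensitivity of Blockwise Rank Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BRACE estimates Chatterjee's correlation $\xi$ from consecutive blocks of $K$ observations.
We ask how far it moves when a few observations are removed.
We assume iid data with continuous margins, $\xi<1$, a mild continuity condition on the conditional laws, and $K=n^{o(1)}$.
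The largest change caused by $d=n^{o(1)}$ deletions is then asymptotically a Brownian last-passage time, of exact order $K^{-1}(d/n)^{1/2}\log^{3/4}(1+d\wedge K)$. For Chatterjee's estimator it is $O(d/n)$.
For fixed $K$, one deletion moves BRACE on the scale of its standard error, and the jackknife variance does not tend to zero.
The estimator is insensitive to stopping $o(n)$ observations early if and only if $K/\log n\to\infty$.
The default $K=\lceil\log n\rceil$ is critical, and a stopping rule shifts its limit law by an explicit constant.
Averaging over block alignments removes the sensitivity to deletion and stopping, and retains efficiency.
\end{abstract}

\section{Introduction}
For continuous $Y$, the correlation of \citet{dette2013} and \citet{chatterjee2021} is
\[
\xi=6\int\Var\{\Pp(Y\le t\mid X)\}\,dF_Y(t).
\]
\citet{ngou2026} estimate it by BRACE, which sorts the sample by $X$, cuts it into blocks of size $K$, and averages the response-rank distances inside the blocks. They obtain the $n$-scaled asymptotic variance $\se^2+18\nu/(K-1)$, where $\se^2$ is the efficiency bound and $\nu$ is the variance of a canonical pair kernel. Their default block size is $K=\lceil\log n\rceil$.

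BRACE is a rank statistic with a bounded influence function, so one might expect each observation to contribute $O(1/n)$. However, removing an observation also moves every block boundary to its right. We determine the size and the law of this effect. Under Condition~\ref{cond} below, and for $d=n^{o(1)}$, the largest change obtainable by deleting $d$ observations has exact order
\[
\frac1K\sqrt{\frac{\nu d}{n}}\,\log^{3/4}(1+d\wedge K).
\]
For fixed $K$, a bounded number of deletions therefore moves the estimate by any given number of standard errors. For the default block size and $\se>0$, the number needed is of order $(\log n)^2/(\log\log n)^{3/2}$. Chatterjee's estimator requires at least a constant multiple of $\sqrt n$. The same mechanism inflates the jackknife variance by a factor $n^{1-o(1)}$, and it makes $\log n$ the threshold block size for inference at a data-dependent sample size.

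Three lines of work bear on these results. The first concerns estimators of $\xi$ that use many local comparisons. These include the multiple-neighbour statistic of \citet{linhan2023}, the kernel estimator analysed by \citet{azadkia2026}, and the cross-fitted efficient estimators of \citet{dettehan2026}. Slices with a fixed number of observations were studied for inverse regression by \citet{hsing1992}, and \citet{zhang2022} used essentially the BRACE statistic to test independence. These papers give limit laws along deterministic sample sizes, which do not describe how estimates at neighbouring sample sizes are related.

The second concerns resampling and the removal of data. The bootstrap fails for Chatterjee's estimator \citep{linhan2024}, while the $m$-out-of-$n$ bootstrap succeeds \citep{dettekroll2025}. The jackknife variance of a sample quantile is inconsistent but has the correct order \citep{shaowu1989}; for BRACE the order itself is wrong. \citet{broderick2020} assess a conclusion by the number of observations that must be dropped to reverse it, and they approximate that number by linearization. The effect studied here is invisible to the influence function.

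The third is probabilistic. The exponent $3/4$ is that of up-right matching \citep{shor1986,rhee1988,leighton1989}, and it also occurs for Gaussian lattice animals \citep{dingwirth2023}. Our Lemma~\ref{lem:ordered} is a Brownian form of this known phenomenon, proved with the ellipsoid theorem of \citet{talagrand2014} and a version of Shor's multiscale construction. The random-matrix laws in Section~\ref{sec:null} come from an identity of \citet{baryshnikov2001} and \citet{gravner2001}.

The closest work is \citet{ngou2026}, whose separation of the influence function from the canonical pair term is our starting point. We extend that expansion so that it holds simultaneously over subsamples, and we find the dependence between the canonical terms of different subsamples. This dependence produces all the effects above. We have not found an earlier treatment of it.

\section{Blockwise rank estimation after deletion}
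\label{sec:method}
Let $U=F_X(X)$, $V=F_Y(Y)$ and $G_u(t)=\Pp(V\le t\mid U=u)$. Index the sample by \emph{position}, so that $U_1<\dots<U_n$, and let $R_i$ be the rank of $V_i$. Form consecutive blocks of size $K$ from the left, and let $E$ be the set of pairs $i<j$ in a common complete block. The BRACE estimator is
\[
\xh_n=1-\frac{3}{(n+1)|E|}\sum_{(i,j)\in E}|R_i-R_j|.
\]
When $K$ divides $n$, this is the definition of \citet{ngou2026}. For a set $D$ of positions, let $\xh_n^{-D}$ be the estimator recomputed without them, with the same $K$. Write $E_D$ for its set of pairs, labelled by their original positions. The upward and downward sensitivities are
\[
S_d^\pm=\max_{|D|\le d}\ \pm(\xh_n^{-D}-\xh_n).
\]

Put $G_i=G_{U_i}$ and $e_i(t)=1(V_i\le t)-G_i(t)$, regarded as elements of $L_2[0,1]$. With $h(t)=2\E[G_U(t)\{1-G_U(t)\}]$ and $\theta=\int h=(1-\xi)/3$, define
\[
\psi_i=6\theta-6\|e_i\|^2-3h(V_i),\qquad r_{ij}=-2\langle e_i,e_j\rangle .
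\]
Expanding the square shows that $\psi$ is the efficient influence function used by \citet{ngou2026}. It has mean zero and variance $\se^2$. When $G_i=G_j$, the variable $r_{ij}$ is their canonical kernel. Given the predictors, the $r_{ij}$ are centred and uncorrelated, with variances
\[
\nu_{ij}=4\iint C_{U_i}C_{U_j}\le\tfrac14,\qquad C_u(s,t)=G_u(s\wedge t)\{1-G_u(s\vee t)\}.
\]
Let $\nu(u)=4\iint C_u^2$ and $\nu=\E\nu(U)$. Then $\nu>0$ exactly when $\xi<1$.

\begin{condition}[Regularity]
\label{cond}
The observations are iid from a fixed law with continuous margins and $\xi<1$. The block size satisfies $2\le K\le n^{o(1)}$. For some $\gamma>0$, the increments $\delta_i=\sup_t|G_{i+1}(t)-G_i(t)|$ satisfy $\sum_{i<n}\delta_i^2=O_p(n^{1/2-\gamma})$.
\end{condition}
The last requirement follows from the H\"older bound with exponent $s>1/4$ in \citet{ngou2026}. It also holds for every nondegenerate bivariate normal law, since $\sum\delta_i$ is then at most a constant times the range of the predictors. Independence is allowed.

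\section{Fixed-alternative sensitivity and inference}
\label{sec:fixed}
After deletion, the blocks near position $i$ are displaced by $a_D(i)=|D\cap\{1,\dots,i\}|$ places, modulo $K$. Two block systems displaced by $a\in\{0,\dots,K\}$ share $\binom a2+\binom{K-a}2$ pairs per block. They therefore differ in $2\omega(a)$ pairs per observation, where
\[
\omega(a)=a(K-a)/K,
\]
extended with period $K$. This is the variance function of a random-walk bridge. Accordingly, take independent standard Brownian motions $W_1,\dots,W_K$, set $B_j=W_j-K^{-1}\sum_kW_k$, and extend $B_j$ periodically in $j$. The $j$th deletion from the left contributes $B_j(t_j)$, where $t_j$ is the share of $\nu$ carried by the predictors to its right. Optimizing over the deletions leads to
\[
L_{K,d}=\max_{1\ge t_1\ge\dots\ge t_d\ge0}\ \sum_{j=1}^dB_j(t_j).
\]

\begin{theorem}[Deletion law]
\label{thm:deletion}
Assume Condition~\ref{cond} and $1\le d\le n^{o(1)}$. For either sign, the bounded-Lipschitz distance between the laws of
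\[
\frac{(K-1)\sqrt n}{\sqrt{72\nu}}\,S_d^\pm\qquad\text{and}\qquad L_{K,d}
\]
tends to zero. This remains true if the maximum defining $S_d^\pm$ is restricted to $|D|=d$. In particular,
\[
\sqrt{nK(K-1)}\,S_1^\pm\Rightarrow\sqrt{72\nu}\,|N(0,1)|.
\]
\end{theorem}
The sampling distribution enters only through $\nu$. The version with $|D|=d$ shows that the effect does not come from our treatment of an incomplete last block, since no such block occurs when $K$ divides both $n$ and $d$.

\begin{theorem}[Exact order]
\label{thm:order}
There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $d\ge1$,
\[
c\le\frac{\E L_{K,d}}{\sqrt d\,\log^{3/4}(1+d\wedge K)}\le C,
\qquad \Var(L_{K,d})\le d\wedge K .
\]
Consequently, under Condition~\ref{cond}, if $d\to\infty$ and $d\le n^{o(1)}$, then
\[
S_d^\pm=\{1+o_p(1)\}\frac{\sqrt{72\nu}}{(K-1)\sqrt n}\,\E L_{K,d}.
\]
\end{theorem}
Fix $z>0$. Let $d^*$ be the least number of deletions that raises the estimate by at least $z$ standard errors, that is, by $zn^{-1/2}\{\se^2+18\nu/(K-1)\}^{1/2}$. The next statement also holds for lowering it.

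\begin{corollary}[Number of deletions]
\label{cor:number}
Assume Condition~\ref{cond}. If $K$ is fixed, then $d^*=O_p(1)$. If $K\to\infty$, then with probability tending to one $d^*$ lies between two positive constant multiples of
\[
\frac{K^2}{\log^{3/2}K}\quad\text{when }\se>0,
\qquad
\frac{K}{\log^{3/2}K}\quad\text{when }\se=0 .
\]
\end{corollary}

\subsection{Jackknife variance estimation}
The jackknife averages over single deletions, so it measures the effect of a typical one. Its estimate of $\Var(\xh_n)$ is
\[
\widehat V_J=\frac{n-1}{n}\sum_{i=1}^n\Big(\xh_n^{-\{i\}}-\frac1n\sum_{k=1}^n\xh_n^{-\{k\}}\Big)^2 .
\]
\begin{theorem}[Jackknife limit]
\label{thm:jack}
Assume Condition~\ref{cond}. Let $\tau(u)=\int_u^1\nu(s)\,ds$ and let $W$ be a standard Brownian motion. Then
\[
K(K-1)\widehat V_J\Rightarrow72\int_0^1\Big\{W(\tau(u))-\int_0^1W(\tau(s))\,ds\Big\}^2du .
\]
\end{theorem}
The limit is almost surely positive, and the normalization contains no factor of $n$. Thus the jackknife standard error is of order $1/K$, whereas the estimation error is $O_p(n^{-1/2})$.

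\subsection{Inference at a data-dependent sample size}
Let $\xh_N$ be computed from the first $N$ observations in order of arrival, with the block size held at $K=K_n$. Consider an analyst who plans to take $n$ observations but may stop up to $w=o(n)$ early. Following \citet{anscombe1952}, call the estimator \emph{insensitive to stopping} if
\[
\max_{n-w\le N\le n}\sqrt n\,|\xh_N-\xh_n|\to_p0\qquad\text{for every }w=o(n).
\]
This property transfers a limit law from $n$ to any random sample size in the window.

The finite-replication variance splits as
\begin{equation}
\frac{18\nu}{K-1}=\frac{6\nu(2K-1)}{K(K-1)}+\frac{6\nu(K+1)}{K(K-1)} .
\label{eq:split}
\end{equation}
The first part is common to all $K$ alignments of the blocks. The second depends on the alignment, and new arrivals redraw it many times within the window.

\begin{theorem}[Stopping threshold]
\label{thm:stop}
Assume Condition~\ref{cond}, $w=o(n)$ and $\log w/\log n\to\alpha\in(0,1]$. For either sign,
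\begin{equation}
\max_{n-w\le N\le n}\pm\sqrt n(\xh_N-\xh_{n-w})
=\{1+o_p(1)\}\sqrt{\frac{12\nu(K+1)\log w}{K(K-1)}}+O_p\Big(\se\sqrt{\frac wn}\Big).
\label{eq:window}
\end{equation}
Hence BRACE is insensitive to stopping if and only if $K/\log n\to\infty$. For $K=\lceil\log n\rceil$, there are stopping times $N_n\in[n-n/\log n,\,n]$ such that
\[
\sqrt{N_n}\,(\xh_{N_n}-\xi)\Rightarrow N\big(\sqrt{12\nu},\ \se^2\big).
\]
\end{theorem}

Averaging over alignments gives the pair $i<j$ the weight $p_{ij}=\{1-(j-i)/K\}_+$. This is the device of overlapping batch means \citep{meketon1984}, whose variance factor $2/3$ is the limiting share of the first term in \eqref{eq:split}. Define
\[
\bar\xi_n=1-\frac{3\sum_{i<j}p_{ij}|R_i-R_j|}{(n+1)\sum_{i<j}p_{ij}} .
\]
For $K=2$ this is Chatterjee's estimator.

\begin{proposition}[Averaging over alignments]
\label{prop:avg}
There is an absolute constant $C$ such that $|\bar\xi_n^{-D}-\bar\xi_n|\le C|D|/n$ for every sample without ties, whenever $K\le n/4$ and $|D|\le n/2$. Under Condition~\ref{cond}, $\bar\xi_n$ is insensitive to stopping. If also $K\to\infty$, then $\bar\xi_n-\xi=n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$.
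\end{proposition}

\section{Independence regime}
\label{sec:null}
Under independence, $\psi=0$ and $\nu(u)=2/45$. The BRACE test refers $\{5n(K-1)/4\}^{1/2}\xh_n$ to a standard normal law. When all the reachable alignments are equally correlated, the largest reachable test statistic has a closed-form limit. Let $\lambda_k$ be the largest eigenvalue of a $k\times k$ matrix from the Gaussian unitary ensemble with $N(0,1)$ diagonal entries.

\begin{theorem}[Null law after optimal deletion]
\label{thm:null}
Let $X$ and $Y$ be independent with continuous margins, and let $K$ be fixed. If $d=1$, or if $(K,d)=(3,2)$, then
\[
\max_{|D|\le d}\sqrt{\frac{5n(K-1)}4}\ \xh_n^{-D}
\Rightarrow\sqrt{1-\frac2K}\,Z+\sqrt{\frac2K}\,\lambda_{d+1},
\]
where $Z\sim N(0,1)$ is independent of $\lambda_{d+1}$.
\end{theorem}
With $\Phi$ and $\varphi$ the standard normal distribution function and density, $\Pp(\lambda_2\le x)=\Phi(x)^2-x\varphi(x)\Phi(x)-\varphi(x)^2$. For $K=2$, freedom to drop one observation therefore raises the asymptotic size of the one-sided $5\%$ test to $26.9\%$.

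\section{Numerical illustration}
Table~\ref{tab} evaluates the limits above; it contains no simulation. For the bivariate normal law with correlation $\rho$, we use the values of $(\se^2,\nu)$ reported by \citet{ngou2026}, namely $(0.10579,0.03947)$ for $\rho=0.3$ and $(0.27689,0.02608)$ for $\rho=0.6$. In these examples the effects are larger under weaker dependence, where BRACE also gains more over Chatterjee's estimator.

\begin{table}[ht]
\centering
\caption{Mean of the limit law of $S_1^+$ in standard errors, and limiting coverage of the $95\%$ Wald interval at the stopping time of Theorem~\ref{thm:stop}.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{one deletion} & coverage after stopping\\
model & $K=3$ & $K=10$ & $K=\lceil\log n\rceil$\\
\midrule
independence & 0.92 & 0.50 & --\\
$\rho=0.3$ & 0.81 & 0.33 & 0.44\\
$\rho=0.6$ & 0.62 & 0.20 & 0.81\\
\bottomrule
\end{tabular}
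\end{table}

\section{Discussion}
At least a third of the finite-replication variance of BRACE comes from the alignment of its blocks. At a prespecified sample size this component is ordinary noise, and our results agree with the theory of \citet{ngou2026}. It becomes important when several subsamples are compared, because a few observations realign the blocks over much of the sample. The averaged estimator $\bar\xi_n$ is therefore preferable when data are monitored or subjected to deletion diagnostics.

We have treated subpolynomial $K$ and $d$, and Theorem~\ref{thm:order} does not identify the leading constant of $\E L_{K,d}$. Theorem~\ref{thm:jack} and the exact one- and two-deletion laws refer to blocks formed from the left. Other ways of distributing the remainder may change those laws.

\appendix
\section{Uniform expansion and Gaussian approximation}
Assume Condition~\ref{cond}, with $\gamma\le1/4$ without loss of generality. Let $\cF$ be generated by the predictors in order of arrival. Given $\cF$, the $V_i$ are independent with distribution functions $G_i$.

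Call a subsample \emph{eligible} if it omits at most $d\le n^{o(1)}$ observations, or if it consists of the first $N\ge n/2$ arrivals. There are at most $\exp(n^{o(1)})$ eligible subsamples. We work on the $\cF$-event on which
\[
\sum_i\delta_i^2\le n^{1/2-\gamma/2},\qquad
\Big|\frac1n\sum_i\nu(U_i)-\nu\Big|\le n^{-1/3},
\]
and no $\lceil2\log_2n\rceil$ consecutive positions all belong to the last $\lfloor n/2\rfloor$ arrivals. Its probability tends to one. On this event $\sum_i\delta_i\le n^{3/4}$. Moreover, any $K$ consecutive members of an eligible subsample span at most $b$ positions, for a deterministic $b=n^{o(1)}$. All $n^{o(1)}$ factors below are deterministic.

\begin{lemma}
\label{lem:expand}
Let $J$ be eligible, with $|J|=N$. Let $c_{ij}$ be either the indicators of its BRACE pairs or its triangular weights, and let $\xh_J$ be the corresponding estimator. Uniformly in $J$,
\[
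\xh_J-\xi=\frac1N\sum_{i\in J}\psi_i-\frac{6}{N(K-1)}\sum_{i<j}c_{ij}r_{ij}+O_p(n^{-1/2-\gamma/3}).
\]
\end{lemma}
\begin{proof}
Set $c_{ji}=c_{ij}$. Each degree $\sum_{j\ne i}c_{ij}$ is at most $K-1$, with equality for all but $2K$ members of $J$. Thus $M=\sum_{i<j}c_{ij}=N(K-1)/2+O(K^2)$. By Cauchy--Schwarz,
\begin{equation}
\sum_{i<j}c_{ij}\|G_i-G_j\|_\infty^2\le b^3\sum_i\delta_i^2\le n^{1/2-\gamma/2+o(1)}.
\label{eq:local}
\end{equation}
Let $F_J$ be the empirical measure of $(V_i)_{i\in J}$, let $\mu$ be $F_J$ minus Lebesgue measure, and put
\[
\widehat h(t)=M^{-1}\sum_{i<j}c_{ij}\{1(V_i\le t)-1(V_j\le t)\}^2 .
\]
Then $\xh_J=1-3\int\widehat h\,dF_J+O(1/n)$, and
\begin{equation}
\int\widehat h\,dF_J=\int\widehat h\,dt+\Big(\int h\,dF_J-\theta\Big)+\int(\widehat h-h)\,d\mu .
\label{eq:three}
\end{equation}

The first term in \eqref{eq:three} equals
\[
\frac1M\sum_{i<j}c_{ij}\big\{\|e_i\|^2+\|e_j\|^2+r_{ij}+2\langle e_i-e_j,G_i-G_j\rangle+\|G_i-G_j\|^2\big\}.
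\]
The terms $\|e_i\|^2+\|e_j\|^2$ contribute $2N^{-1}\sum_J\|e_i\|^2+O(K/n)$. The last term contributes at most $n^{-1/2-\gamma/2+o(1)}$ by \eqref{eq:local}. The cross term is $2M^{-1}\sum_i\langle e_i,\sum_jc_{ij}(G_i-G_j)\rangle$. Given $\cF$, its summands are independent and centred, and their squared bounds sum to at most $n^{-3/2+o(1)}$. Hoeffding's inequality and a union bound over $J$ make it $O_p(n^{-3/4+o(1)})$ uniformly.

For the third term, divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells. With probability tending to one, for all eligible $J$, all intervals $I$ inside a cell, and all cell endpoints $t$,
\begin{equation}
|\mu(I)|\le n^{-3/4+o(1)},\qquad |\widehat h(t)-h(t)|\le n^{-1/2+o(1)}.
\label{eq:two}
\end{equation}
Indeed, the first $N$ arrivals are iid, so for them the first bound follows from Bernstein's inequality, after bracketing $I$ by intervals with endpoints in $n^{-1}\mathbb Z$. Deleting $d$ observations changes $\mu(I)$ by $O(d/n)$. For the second bound, changing one $V_i$ changes $\widehat h(t)$ by $O(1/n)$. McDiarmid's inequality and a union bound therefore place $\widehat h(t)$ within $n^{-1/2+o(1)}$ of its conditional mean. By \eqref{eq:local}, that mean is $2N^{-1}\sum_JG_i(t)\{1-G_i(t)\}+O(n^{-1/2})$. Up to $O(d/n)$, the leading term is an average of iid variables with mean $h(t)$, and Hoeffding's inequality applies.

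Both $\widehat h$ and $h$ are averages of indicators of intervals, so $f=\widehat h-h$ has total variation at most $4$. On a cell $(t,t']$, Fubini's theorem gives
\[
\int_{(t,t']}f\,d\mu=f(t)\mu((t,t'])+\int_{(t,t']}\mu([s,t'])\,df(s).
\]
Summing over cells and using \eqref{eq:two} bounds the third term by $n^{-3/4+o(1)}$. Substitution in \eqref{eq:three} proves the lemma.
\end{proof}

Write $A_D=n^{-1/2}\sum_{(i,j)\in E_D}r_{ij}$. Since $\psi_i$ and $r_{ij}$ are bounded, Lemma~\ref{lem:expand} gives
\begin{equation}
\max_{|D|\le d}\big|(K-1)\sqrt n\,(\xh_n^{-D}-\xh_n)+6(A_D-A_\emptyset)\big|\to_p0 .
\label{eq:reduce}
\end{equation}

\begin{lemma}
\label{lem:cov}
For all $D,D'$, with errors $O[K^2\{(|D|+|D'|)/n+n^{-1/4}\}]$,
\[
\Var(A_D\mid\cF)\approx\frac{K-1}{2n}\sum_i\nu(U_i),\qquad
\Var(A_D-A_{D'}\mid\cF)\approx\frac2n\sum_i\nu(U_i)\,\omega\{a_D(i)-a_{D'}(i)\}.
\]
\end{lemma}
\begin{proof}
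The two variances are $n^{-1}\sum\nu_{ij}$ over $E_D$ and over $E_D\triangle E_{D'}$, respectively. Divide the positions into consecutive cells of length $K$, and assign each pair to the cell of its left endpoint. There are $O(|D|+|D'|+1)$ cells within distance $2K$ of a deletion or of an end of the sample. Each contributes $O(K^2/n)$ to either side.

Around any other cell, both block systems are $K$-periodic, with a constant relative displacement $a\in\{0,\dots,K-1\}$. The cell receives $\binom K2$ pairs from each system, of which $\binom a2+\binom{K-a}2$ are common. It thus receives $2K\omega(a)$ pairs from the symmetric difference. Since $\|C_{U_i}-C_{U_j}\|_\infty\le2\|G_i-G_j\|_\infty$, each of its $\nu_{ij}$ differs from the cell average of $\nu(U_l)$ by $O(\sum\delta_l)$, where the sum runs over this cell and the next. Now sum over cells and use $\sum_l\delta_l\le n^{3/4}$.
\end{proof}

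The next lemma uses the smooth-maximum form of Lindeberg's method \citep{chatterjee2005,cck2013}.

\begin{lemma}
\label{lem:gauss}
Condition on $\cF$. Let $\mathcal C$ be a family of at most $\exp(n^{o(1)})$ uniformly bounded arrays with $c_{ij}=0$ for $j-i>b$, and put $T_c=n^{-1/2}\sum_{i<j}c_{ij}r_{ij}$. Let $(Y_c)$ be a centred Gaussian vector whose covariances differ from those of $(T_c)$ by $O(n^{-1/5})$. Then the bounded-Lipschitz distance between the laws of $\max T_c$ and $\max Y_c$ tends to zero.
\end{lemma}
\begin{proof}
Cut the positions into stretches of length $\ell=\lceil n^{1/10}\rceil$, so that $\ell>2b$ eventually. The pairs crossing a given cut contribute a centred variable bounded by $n^{-1/2+o(1)}$, and different cuts are independent. By Hoeffding's maximal inequality, removing all crossing pairs changes $\max T_c$ by at most $\ell^{-1/2}n^{o(1)}$ in $L_1$. It changes each covariance by at most $\ell^{-1}n^{o(1)}$. What remains is a sum of $O(n/\ell)$ independent centred vectors, each with sup norm at most $\ell n^{-1/2+o(1)}$.

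By smoothing, it suffices to compare test functions $f$ whose first three derivatives are bounded by a fixed constant. Let $\beta=\log n\cdot\log(2|\mathcal C|)$ and $F(x)=\beta^{-1}\log\sum_ce^{\beta x_c}$. Then $0\le F-\max\le1/\log n$. The absolute values of the second partial derivatives of $f\circ F$ sum to $O(\beta)$, and those of the third sum to $O(\beta^2)$.

Replace the independent vectors one at a time by Gaussian vectors with the same covariance. The sup norm of each Gaussian vector has third moment at most $\ell^3n^{-3/2+o(1)}$, so Taylor's theorem bounds the total error by $\ell^2n^{-1/2+o(1)}$. Gaussian interpolation from the resulting sum to $(Y_c)$ costs $O(\beta)$ times the largest covariance difference. All these errors tend to zero.
\end{proof}

\section{Proofs of the deletion limits}
\begin{proof}[Proof of Theorem~\ref{thm:deletion}]
Let $s_i=n^{-1}\sum_{l\ge i}\nu(U_l)$, with $s_{n+1}=0$. For $D=\{i_1<\dots<i_k\}$, define
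\[
Y_D=\sqrt2\sum_{j=1}^kB_j(s_{i_j})
=\sqrt2\sum_{i=1}^n\sum_{j\le a_D(i)}\{B_j(s_i)-B_j(s_{i+1})\}.
\]
A sum of $a$ consecutive $B_j$ has variance $\omega(a)$ per unit time. Hence $\Var(Y_D-Y_{D'})$ is exactly the second expression in Lemma~\ref{lem:cov}. Since $Y_\emptyset=0$, polarization shows that $(Y_D)$ and $(A_D-A_\emptyset)$, indexed by $|D|\le d$, have covariances within $n^{-1/4+o(1)}$. By \eqref{eq:reduce} and Lemma~\ref{lem:gauss}, we may replace $(K-1)\sqrt nS_d^\pm/6$ by $\max_DY_D$.

The grid $(s_i)$ has mesh at most $1/(4n)$. Any $s_1\ge t_1\ge\dots\ge t_d\ge0$ can thus be matched by positions $i_1<\dots<i_d$ with $|s_{i_j}-t_j|\le d/n$. Conversely, every $Y_D$ has the form $\sqrt2\sum_jB_j(t_j)$, with zero times added if $|D|<d$. By the Brownian modulus of continuity, the maximum over $|D|\le d$, or over $|D|=d$, differs from the continuous maximum by $O_p\{d(d\log n/n)^{1/2}\}=o_p(1)$. The continuous maximum has the law of $\sqrt{2s_1}L_{K,d}$. Finally, $|s_1-\nu|\le n^{-1/3}$ and $\E L_{K,d}\le d$, so $s_1$ may be replaced by $\nu$. For $d=1$, the reflection principle gives $L_{K,1}\sim(1-1/K)^{1/2}|N(0,1)|$.
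\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jack}]
Put $T_i=(A_{\{i\}}-A_\emptyset)/\sqrt{2\omega(1)}$. By Lemma~\ref{lem:cov}, the conditional covariance of $T_i$ and $T_k$ is $s_i\wedge s_k+O(n^{-1/5})$. By \eqref{eq:reduce} and $\omega(1)=(K-1)/K$,
\[
K(K-1)\widehat V_J=\frac{72}n\sum_i(T_i-\bar T)^2+o_p(1).
\]
The law of large numbers gives $s_{\lceil nu\rceil}\to_p\tau(u)$. Lemma~\ref{lem:gauss} with one array, together with the Cram\'er--Wold device, yields finite-dimensional convergence of $u\mapsto T_{\lceil nu\rceil}$ to $W\circ\tau$. Replacing either process by its step approximation on $q$ equal intervals has expected squared $L_2$ error $O(1/q)+o(1)$, because $\nu(u)\le1/4$. Let $n\to\infty$ and then $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By Lemma~\ref{lem:expand}, the statistic for $D$ is $-A_D/\{\nu(K-1)/2\}^{1/2}+o_p(1)$, uniformly in $D$. By Lemma~\ref{lem:cov}, the covariances of these leading terms are
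\[
\frac1n\sum_i\Big[1-\frac{2\omega\{a_D(i)-a_{D'}(i)\}}{K-1}\Big]+O(n^{-1/4}).
\]
In the stated cases, the summand is $1$ if $a_D(i)=a_{D'}(i)$, and $1-2/K$ otherwise. Lemma~\ref{lem:gauss} and path continuity give the limit
\[
\sqrt{1-\frac2K}\,Z+\sqrt{\frac2K}\max_{0=u_0\le\dots\le u_{d+1}=1}\sum_{a=0}^d\{W_a(u_{a+1})-W_a(u_a)\},
\]
where $W_0,\dots,W_d$ are independent standard Brownian motions, independent of $Z$. This maximum has the law of $\lambda_{d+1}$ \citep{baryshnikov2001,gravner2001}.
\end{proof}

\section{Proof of the exact order}
We use two standard facts about centred Gaussian families. Increasing all increment variances increases the expected maximum (the Sudakov--Fernique inequality). If all variances are at most $v$, the maximum is sub-Gaussian about its mean with variance parameter $v$, and its variance is at most $v$.

\begin{lemma}
\label{lem:ordered}
For independent standard Brownian motions, let $\Lambda_d=\E\max_{0\le t_1\le\dots\le t_d\le1}\sum_jW_j(t_j)$. Then $\Lambda_d\asymp\sqrt d\log^{3/4}(1+d)$.
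\end{lemma}
\begin{proof}
The increment variance is $\varrho(t,t')^2=\sum_j|t_j-t_j'|$.

\emph{Upper bound.} We quote two results from \citet[Chapter~2 and Section~4.1]{talagrand2014}. Call nested partitions $(\mathcal A_k)_{k\ge0}$ admissible if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and write $\mathcal A_k(t)$ for the part containing $t$. Generic chaining bounds the expected maximum by $C\sup_t\sum_k2^{k/2}\operatorname{diam}_\varrho\mathcal A_k(t)$. The ellipsoid theorem implies that the piecewise linear $1$-Lipschitz functions on $[0,1]$ vanishing at both ends have admissible partitions with
\[
\sup_f\sum_k\{2^k\operatorname{diam}_{L_2}\mathcal A_k(f)\}^2\le C.
\]

Round every $t_j$ down to a multiple of $d^{-2}$. This costs $O\{\log^{1/2}(1+d)\}$ in expectation and leaves at most $(d^2+1)^d$ vectors. Associate with $t$ the monotone staircase from $(0,0)$ to $(1,1)$ that has height $t_j$ over $((j-1)/d,j/d)$. In the coordinates $((x+y)/2,(y-x)/2)$, it is the graph of a function $f_t$ in the class above. Computing the area between two staircases gives
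\[
\varrho(t,t')^2=2d\|f_t-f_{t'}\|_1\le2d\|f_t-f_{t'}\|_2 .
\]
Use the quoted partitions for $k<k_0$ and singletons from $k_0$ onwards. This is admissible for some $k_0=O\{\log(1+d)\}$. By H\"older's inequality, the chaining bound is at most
\[
C\sqrt d\,\sup_f\sum_{k<k_0}\{2^k\operatorname{diam}_{L_2}\mathcal A_k(f)\}^{1/2}\le C'\sqrt d\,k_0^{3/4}.
\]

\emph{Lower bound.} Since $\Lambda_d$ is nondecreasing and $\Lambda_1>0$, we may take $d=4^m$ with $m\ge1$. Let $q=\lceil\sqrt{2m}\rceil$. At level $k=0,\dots,m-1$, divide $[0,d]$ into $4^k$ equal intervals $I$, and let $\phi_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$.

Start with $f_0=0$. The slope of $f_k$ will be a constant integer on each level-$k$ interval. Call the interval \emph{active} if that slope is less than $q$ in absolute value. Choose signs $\varepsilon_I=\pm1$ on active intervals, set $\varepsilon_I=0$ on the others, and let $f_{k+1}=f_k+\sum_I\varepsilon_I\phi_I$. Then $|f_m'|\le q$ and $f_m(0)=f_m(d)=0$, so
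\[
t_j(\varepsilon)=\{j+f_m(j)/q\}/d
\]
is a nondecreasing sequence in $[0,1]$. The functions $\phi_I'$ are orthogonal, so $\int(f_k')^2\le kd$. At each level, the inactive intervals therefore have total length at most $md/q^2\le d/2$.

For two sign systems, let $\mathcal I$ be the set of maximal intervals at which they differ. Activity depends only on the signs of ancestors, so $|\varepsilon_I-\varepsilon_I'|=2$ for $I\in\mathcal I$. Also $\sum_j\phi_I(j)=|I|^2/4$, and the squared lengths of the strict descendants of $I$ sum to at most $|I|^2/3$. Summing $t_j(\varepsilon)-t_j(\varepsilon')$ over each $I\in\mathcal I$ gives
\begin{equation}
\varrho\{t(\varepsilon),t(\varepsilon')\}^2\ge\sum_{I\in\mathcal I}\frac{|I|^2}{3qd}.
\label{eq:tree}
\end{equation}
Attach an independent standard normal variable $g$ to each interval $I$ and each choice of signs on $I$ and its ancestors. Let $H_\varepsilon=(8qd)^{-1/2}\sum_{I\text{ active}}|I|\,g(I,\varepsilon)$. The sums $H_\varepsilon$ and $H_{\varepsilon'}$ differ only on members of $\mathcal I$ and their descendants. Hence $\Var(H_\varepsilon-H_{\varepsilon'})$ is at most the right side of \eqref{eq:tree}, and $\Lambda_d\ge\E\max H_\varepsilon$.

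Now choose the signs level by level, taking the larger of the two new normal variables at each active interval. The larger has mean $\pi^{-1/2}$. Therefore
\[
\Lambda_d\ge(8\pi qd)^{-1/2}\,md/2\ge c\sqrt d\,m^{3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The variance of $\sum_jB_j(t_j)$ is $\int_0^1\omega(\#\{j:t_j\ge s\})\,ds\le d\wedge K$. This gives the variance bound.

For $d\le K$, the covariance matrix of $(B_1,\dots,B_d)$ per unit time has eigenvalues in $[1-d/K,1]$. Gaussian comparison gives $\E L_{K,d}\le\Lambda_d$, and also $\E L_{K,d}\ge\Lambda_d/\sqrt2$ when $d\le K/2$. Monotonicity in $d$ and Lemma~\ref{lem:ordered} settle all $d\le K$.

For $d>K$, monotonicity allows us to take $d=pK$ with $p$ an integer. Group the indices into $p$ cycles of length $K$. Because $\sum_{j=1}^KB_j=0$, the largest contribution of a cycle whose times lie in an interval $I$ has the law of $|I|^{1/2}L_{K,K}$. Giving each cycle its own interval of length $1/p$ shows that $\E L_{K,pK}\ge\sqrt p\,\E L_{K,K}$.

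For the upper bound, classify the time vectors by the nonincreasing integers $k_l=\lfloor pt_{lK}\rfloor$, $l=1,\dots,p$, and put $k_0=p$. There are at most $4^p$ classes. Within a class, cycle $l$ lies in $[k_l/p,(k_{l-1}+1)/p]$, and these intervals have total length at most $2$. By Cauchy--Schwarz, the expected maximum over a class is at most $\sqrt{2p}\,\E L_{K,K}$. Gaussian concentration across the classes gives
\[
\E L_{K,pK}\le\sqrt{2p}\,\E L_{K,K}+\sqrt{2Kp\log4},
\]
which has the required order.

These bounds imply that $\Var(L_{K,d})/(\E L_{K,d})^2\to0$ as $d\to\infty$, uniformly in $K$. The last assertion then follows from Theorem~\ref{thm:deletion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
On the scale of Theorem~\ref{thm:deletion}, the required change is
\[
x_K=z(K-1)\{\se^2+18\nu/(K-1)\}^{1/2}/\sqrt{72\nu}.
\]
For fixed $K$ this is constant, while $L_{K,d}\to_p\infty$ as $d\to\infty$. If $K\to\infty$, then $x_K\asymp K$ when $\se>0$, and $x_K\asymp\sqrt K$ otherwise. For $d=\lceil ax_K^2/\log^{3/2}K\rceil$ we have $\log(1+d\wedge K)\sim\log K$. Apply Theorem~\ref{thm:order} with a small and with a large constant $a$.
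\end{proof}

\section{Proofs of the stopping results}
\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Let $D_N$ be the positions of the last $n-N$ arrivals, and write $A_N=A_{D_N}$. Put
\[
\bar\omega=\frac1K\sum_{a=0}^{K-1}\omega(a)=\frac{K^2-1}{6K},\qquad v=\nu\bar\omega\asymp K .
\]
All maxima over $N$ below are over $n-w\le N\le n$. We first prove that
\begin{equation}
\max_N\pm(A_N-A_{n-w})=\{1+o_p(1)\}\sqrt{2v\log w}.
\label{eq:maxA}
\end{equation}
By Lemma~\ref{lem:gauss}, we may replace $A_N$ by $Y_N=n^{-1/2}\sum_{E_{D_N}}\nu_{ij}^{1/2}g_{ij}$, with independent standard normal $g_{ij}$. Its conditional variances are $O(K)$. By concentration and symmetry, it suffices to show that $\E(\max_NY_N\mid\cF)=\{1+o_p(1)\}\sqrt{2v\log w}$.

\emph{Upper bound.} Let $p^N$ be the triangular weights of the first $N$ arrivals, and put $\bar Y_N=n^{-1/2}\sum p_{ij}^N\nu_{ij}^{1/2}g_{ij}$. One arrival creates pairs of total weight at most $K-1$, and it lowers at most $\binom K2$ weights by $1/K$ each. Thus
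\begin{equation}
\|p^{N+1}-p^N\|_1\le\tfrac32(K-1).
\label{eq:weights}
\end{equation}
The weights lie in $[0,1]$, so $\Var(\bar Y_N-\bar Y_{N'}\mid\cF)\le K|N-N'|/n$. Comparison with Brownian motion yields
\begin{equation}
\E(\max_N\bar Y_N\mid\cF)\le\sqrt{Kw/n}.
\label{eq:smooth}
\end{equation}
Away from the end of the subsample, among any $K$ successive pairs at lag $l<K$, exactly $K-l$ lie within a block. Their squared coefficients in $Y_N-\bar Y_N$, apart from the factors $\nu_{ij}/n$, sum to $(K-l)(l/K)^2+l(1-l/K)^2=\omega(l)$. Apply the cell argument of Lemma~\ref{lem:cov} within the subsample, whose increments still sum to at most $\sum_i\delta_i$. It gives $\Var(Y_N-\bar Y_N\mid\cF)\le v+o(1)$ uniformly in $N$. The expected maximum of these differences is therefore at most $\{1+o(1)\}\sqrt{2v\log w}$. Together with \eqref{eq:smooth}, this proves the upper bound.

\emph{Lower bound.} Fix $0<\eta<\alpha/2$ and consider the sample sizes $n-k\lceil n^\eta\rceil$ for $0\le k\le n^{\alpha-2\eta}$. They lie in the window for large $n$. For two of them, $N<N'$, the set $D_N\setminus D_{N'}$ is a uniformly random set of $j$ positions, where $n^\eta\le j\le2n^{1-\eta}$. Let $a(i)$ count its elements up to $i$, and put $\chi=\omega-\bar\omega$. We claim that, with probability $1-o(n^{-2})$,
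\begin{equation}
\max_{k\le n}\Big|\sum_{i\le k}\chi\{a(i)\}\Big|\le n^{1-\eta/3}.
\label{eq:equi}
\end{equation}

To prove this, first select each positive integer independently with probability $j/n$. The lengths $\ell_1,\ell_2,\dots$ of the runs on which $a(i)=1,2,\dots$ are iid geometric with mean $n/j$. The initial run is stochastically shorter. By Bernstein's inequality, outside an event of probability $\exp(-c\log^2n)$,
\[
\max_{0\le a\le j}\ell_a\le\frac nj\log^2n,\qquad
\max_{k\le j}\Big|\sum_{a=1}^k\chi(a)\Big(\ell_a-\frac nj\Big)\Big|\le\frac{Kn}{\sqrt j}\log^2n .
\]
Now condition on selecting exactly $j$ of the first $n$ integers. This event has probability at least $1/(n+1)$, and it produces a uniformly random set. Each sum in \eqref{eq:equi} then consists of the initial run, some complete runs, and one partial run, all of index at most $j$. The partial sums of $\chi(a)$ are bounded by $K^2$, because $\chi$ sums to zero over a period. The left side of \eqref{eq:equi} is thus at most $n^{1+o(1)}/\sqrt j$, which proves the claim.

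With probability tending to one, \eqref{eq:equi} holds for all the pairs $N,N'$ at once. Approximate $\nu(\cdot)$ within $\epsilon$ in $L_1[0,1]$ by a step function. By \eqref{eq:equi}, the step function contributes $o(1)$ to $n^{-1}\sum_i\nu(U_i)\chi\{a(i)\}$. By the law of large numbers, the residual contributes at most $2\epsilon K$ with probability tending to one. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:cov} gives
\[
\Var(Y_N-Y_{N'}\mid\cF)=2v\{1+o_p(1)\}
\]
uniformly over these pairs. Comparison with independent normal variables shows that the conditional expected maximum is at least $\{1-o_p(1)\}\{2v(\alpha-2\eta)\log n\}^{1/2}$. Letting $\eta\downarrow0$ proves \eqref{eq:maxA}.

\emph{Conclusion.} Let $\bar\psi_N$ be the average of $\psi$ over the first $N$ arrivals. By Lemma~\ref{lem:expand}, uniformly in the window,
\[
\sqrt n(\xh_N-\xi)=\sqrt n\,\bar\psi_N-\frac{6n}{N(K-1)}A_N+O_p(n^{-\gamma/3}).
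\]
Kolmogorov's inequality bounds the oscillation of the first term by $O_p(\se\sqrt{w/n})$. Also $n/N=1+o(1)$, and $\max_N|A_N|=O_p(\sqrt{v\log w})$ by \eqref{eq:maxA}. Multiplying \eqref{eq:maxA} by $6/(K-1)$ now gives \eqref{eq:window}.

Every window of length $o(n)$ is contained in one with $n/\log n\le w=o(n)$. For such windows, the leading term in \eqref{eq:window} has order $(\log n/K)^{1/2}$. This proves the equivalence.

Finally, let $K=\lceil\log n\rceil$ and $w=\lfloor n/\log n\rfloor$. The maximum in \eqref{eq:window} converges in probability to $\sqrt{12\nu}$. Choose constants $x_n\uparrow\sqrt{12\nu}$ so slowly that the maximum exceeds $x_n$ with probability tending to one. Stop at the first $N$ in the window with $\sqrt n(\xh_N-\xh_{n-w})\ge x_n$, or at $n$ if there is none. The stopped difference converges in probability to $\sqrt{12\nu}$. Lemma~\ref{lem:expand} gives $\sqrt n(\xh_{n-w}-\xi)\Rightarrow N(0,\se^2)$, and the result follows.
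\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
For a sample of size $N\ge2K$, the total weight is at least $N(K-1)/4$. By \eqref{eq:weights}, one deletion changes the normalized weights by $O(1/N)$ in $\ell_1$. It changes each surviving normalized rank distance by $O(1/N)$. Iteration proves the first assertion.

Let $\bar A_N=n^{-1/2}\sum p_{ij}^Nr_{ij}$. Orthogonality gives $\bar A_n=O_p(\sqrt K)$. Lemma~\ref{lem:gauss} and \eqref{eq:smooth}, which holds for every $w\le n/2$, give $\max_N|\bar A_N-\bar A_n|=O_p(\sqrt{Kw/n})+o_p(1)$. The other two assertions follow from Lemma~\ref{lem:expand} with triangular weights and Kolmogorov's inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Anscombe(1952)]{anscombe1952} F.~J. Anscombe. Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.}, 48, 1952.
\bibitem[Azadkia and Dette(2026)]{azadkia2026} M.~Azadkia and H.~Dette. Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206, 2026.
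\bibitem[Baryshnikov(2001)]{baryshnikov2001} Y.~Baryshnikov. GUEs and queues. \emph{Probab. Theory Related Fields}, 119, 2001.
\bibitem[Broderick et~al.(2020)]{broderick2020} T.~Broderick, R.~Giordano, and R.~Meager. An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999, 2020.
\bibitem[Chatterjee(2005)]{chatterjee2005} S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem[Chatterjee(2021)]{chatterjee2021} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116, 2021.
\bibitem[Chernozhukov et~al.(2013)]{cck2013} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Dette and Han(2026)]{dettehan2026} H.~Dette and F.~Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.
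\bibitem[Dette and Kroll(2025)]{dettekroll2025} H.~Dette and M.~Kroll. A simple bootstrap for Chatterjee's rank correlation. \emph{Biometrika}, 112, 2025.
\bibitem[Dette et~al.(2013)]{dette2013} H.~Dette, K.~F. Siburg, and P.~A. Stoimenov. A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.}, 40, 2013.
\bibitem[Ding and Wirth(2023)]{dingwirth2023} J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.}, 172, 2023.
\bibitem[Gravner et~al.(2001)]{gravner2001} J.~Gravner, C.~A. Tracy, and H.~Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. \emph{J. Stat. Phys.}, 102, 2001.
\bibitem[Hsing and Carroll(1992)]{hsing1992} T.~Hsing and R.~J. Carroll. An asymptotic theory for sliced inverse regression. \emph{Ann. Statist.}, 20, 1992.
\bibitem[Leighton and Shor(1989)]{leighton1989} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.
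\bibitem[Lin and Han(2023)]{linhan2023} Z.~Lin and F.~Han. On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, 110, 2023.
\bibitem[Lin and Han(2024)]{linhan2024} Z.~Lin and F.~Han. On the failure of the bootstrap for Chatterjee's rank correlation. \emph{Biometrika}, 111, 2024.
\bibitem[Meketon and Schmeiser(1984)]{meketon1984} M.~S. Meketon and B.~Schmeiser. Overlapping batch means: something for nothing? \emph{Proc. Winter Simulation Conference}, 1984.
\bibitem[Ngou et~al.(2026)]{ngou2026} M.~H. Ngou, Y.~Li, Z.~Lin, and Z.~Cai. BRACE: Blockwise rank aggregation for correlation estimation. arXiv:2609.28269, 2026.
\bibitem[Rhee and Talagrand(1988)]{rhee1988} W.~T. Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Trans. Amer. Math. Soc.}, 307, 1988.
\bibitem[Shao and Wu(1989)]{shaowu1989} J.~Shao and C.~F.~J. Wu. A general theory for jackknife variance estimation. \emph{Ann. Statist.}, 17, 1989.
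\bibitem[Shor(1986)]{shor1986} P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6, 1986.
\bibitem[Talagrand(2014)]{talagrand2014} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[Zhang et~al.(2022)]{zhang2022} Y.~Zhang, C.~Chen, and L.~Zhu. Sliced independence test. \emph{Statist. Sinica}, 32, 2022.
\end{thebibliography}
\end{document}
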